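# Classification Invariance of U-Boost and Root Systems

Claude

*Autonomous unpublished manuscript*

**U-Boost builds a voting classifier from a set of weak classifiers and a convex function U. We ask for which weak classifiers the final decisions are independent of U, whatever the labels are. For binary labels and the normalized algorithm, this holds if and only if one such algorithm, for example LogitBoost, is unaffected by random mislabeling at one rate. Both properties are equivalent to a center-of-mass condition on the output patterns of the weak classifiers. We classify the pattern sets that can satisfy it: they are built from three infinite series and exactly eleven exceptional sets, which come from the root systems $E_6$ and $E_7$. For AdaBoost and MadaBoost, only the saturated case survives. For multiclass output codes at a single input, the invariant codes are the orbits of reflection groups, and we list them.**

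## 1 Introduction

Many boosting algorithms are obtained by changing the loss function of AdaBoost (Freund & Schapire, 1997; Friedman, Hastie, & Tibshirani, 2000). Murata, Takenouchi, Kanamori, and Eguchi (2004) organized them into one family, U-Boost, indexed by a convex function $U$. The family has a normalized and an empirical version, and its weak classifiers may return any subset of the labels. These authors showed that every $U$ gives the Bayes rule when the model is rich enough, and they compared different $U$ under contaminated labels. A fixed set of weak classifiers is seldom rich enough, which raises a question: for which weak classifiers is the final classification the same for every $U$, no matter how the labels are distributed?

Earlier work gives partial answers of three kinds:

- **Counterexamples:** Long and Servedio (2010) constructed data on which random mislabeling defeats a given convex potential booster. Mansour, Nock, and Williamson (2022) traced this failure to the model class and showed that decision trees escape it. Brossier and Lafitte (2026) examined where two losses decide differently with three classifiers.
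- **Special estimators and distributions:** Least squares is unaffected by uniform mislabeling (Manwani & Sastry, 2013). In a single-index model, a wrong link preserves the direction of the coefficients if the inputs have linear conditional means (Li & Duan, 1989). With one predictor, the sign of the slope is the same for a large class of links (Owen & Roediger, 2014).
- **Symmetry:** In a round robin, the Bradley-Terry ranking is the ranking by wins (Ford, 1957). More generally, the gradient of a convex function invariant under a reflection respects its mirror (Eaton & Perlman, 1977; for permutations, see Blondel, Martins, & Niculae, 2020).

To our knowledge, no necessary and sufficient condition has been given. In this letter, we give one and determine every pattern set that can satisfy it. The condition does not require symmetry. It coincides with the trigonometric $\vee$-condition, which arose in the study of the WDVV equations of mathematical physics (Veselov, 1999; Feigin, 2009). The classification uses a theorem of Cuntz and Mühlherr (2024), stated in section 3.3, and standard facts on root systems.

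In section 2, we set up the problem. In section 3, we derive the condition, classify its solutions, and treat multiclass codes. In section 4, we discuss Bayes optimality, AdaBoost and MadaBoost, and three examples. Section 5 lists what remains open.

## 2 U-Boost over a Finite Set of Classifiers

Except in section 3.4, the label is $y=\pm1$. We record a set-valued classifier as a function $h(x)\in\{-1,0,1\}$. The value $0$ means that it abstains, by returning both labels or neither. A combined classifier is the sign of a linear combination $F$ of such functions.

Fix finitely many classifiers and the distribution of $x$, and choose among the classifiers a basis $h_1,\dots,h_d$ of their span. An input matters only through its *pattern* $\beta=(h_1(x),\dots,h_d(x))$. We discard the zero pattern and move half of the mass of each example $(\beta,y)$ to $(-\beta,-y)$. Neither step affects the minimizers below. The patterns then form a symmetric set $R$ with weights $\mu_\beta$. After a linear change of coordinates,

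$$\sum_{\beta\in R}\mu_\beta\,\beta\beta^{\top}=I, \tag{2.1}$$

and the combined functions are $F=\langle\theta,\beta\rangle$ with $\theta\in\mathbb R^d$.

**Definition 1 (design).** *A design is a finite set $R=-R\subset\mathbb R^d\setminus\{0\}$ with weights $\mu_\beta=\mu_{-\beta}>0$ satisfying equation 2.1. A vector $\omega$ is ternary if $\langle\omega,\beta\rangle\in\{0,\pm1\}$ for all $\beta\in R$. The design is ternary if the ternary vectors span $\mathbb R^d$, and saturated if $|R|=2d$.*

Set-valued classifiers give exactly the ternary designs, and real-valued classifiers give general ones. In a saturated design, $F$ can be chosen freely on each pair $\pm\beta$, as on the leaves of one decision tree.

The labels enter through $r_\beta=E(y\mid\beta)$. By *data* we mean any odd function $r:R\to(-1,1)$. Flipping labels independently at rate $\eta\in(0,1/2)$ replaces $r$ by $(1-2\eta)r$.

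Write $u=U'$. The empirical version of U-Boost uses the loss $U(-yF)$. The normalized version uses

$$\sum_{y'=\pm1}U(y'F/2-\phi)-(yF/2-\phi),$$

where $\phi$ is chosen so that $q(y')=u(y'F/2-\phi)$ sums to one. In both cases, the expected loss at $\beta$ has derivative $\kappa(F)\{\sigma(F)-r_\beta\}$ in $F$. The even function $\kappa$ and the odd *link* $\sigma$ are

$$\begin{aligned}
&\text{empirical:} && \kappa(z)=\frac{u(z)+u(-z)}2, && \sigma(z)=\frac{u(z)-u(-z)}{u(z)+u(-z)},\\
&\text{normalized:} && \kappa=\frac12, && \sigma=q(+1)-q(-1).
\end{aligned}$$

We call an algorithm *admissible* if $\kappa$ is continuous and positive and $\sigma$ is continuously differentiable with $\sigma'>0$ and $\sigma(\pm\infty)=\pm1$.

**Example 1.** Rescaling $F$ or the loss changes no decision. Up to such rescaling, the three standard algorithms have $\sigma=\tanh$, with

$$\kappa_{\rm Ada}(z)=\cosh z,\qquad \kappa_{\rm Logit}(z)=1,\qquad \kappa_{\rm Mada}(z)=\tfrac12(1+e^{-2|z|}).$$

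Every admissible link occurs in the normalized version, as is seen by taking $u(z)=\{1+\sigma(2z)\}/2$.

For an admissible algorithm, the total expected loss is strictly convex and tends to infinity with $|\theta|$. Its minimizer $\theta_U(r)$ is continuous in $r$ and is the unique solution of

$$\sum_{\beta}\mu_\beta\,\kappa(\langle\theta,\beta\rangle)\{\sigma(\langle\theta,\beta\rangle)-r_\beta\}\beta=0. \tag{2.2}$$

The sequential algorithm, with reversed classifiers allowed, converges to $\theta_U(r)$. Indeed, its iterates stay in a compact level set, and each step taken near a given nonstationary point lowers the loss by a fixed amount. We study this limit. We also use the least-squares solution

$$m(r)=\sum_\beta\mu_\beta r_\beta\,\beta .$$

**Definition 2 (agreement and immunity).** *The decision at $\alpha\in R$ is $\operatorname{sgn}\langle\theta,\alpha\rangle$, where $0$ denotes a tie. Two procedures agree if their decisions coincide for all data and all $\alpha$. A procedure is immune at rate $\eta$ if its decisions for $r$ and for $(1-2\eta)r$ always coincide.*

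The data $r^\theta_\beta=\sigma(\langle\theta,\beta\rangle)$ have the solution $\theta$. We need the effect of perturbing them.

**Lemma 1.** *Let $H_\theta=\sum_\beta\mu_\beta(\kappa\sigma')(\langle\theta,\beta\rangle)\beta\beta^\top$. For any odd function $s$ on $R$,*

$$\theta_U(r^\theta+\epsilon s)=\theta+\epsilon H_\theta^{-1}\sum_\beta\mu_\beta\kappa(\langle\theta,\beta\rangle)s_\beta\beta+o(\epsilon). \tag{2.3}$$

*In particular, $\theta_U(\epsilon r)=\epsilon\, m(r)/\sigma'(0)+o(\epsilon)$.*

**Proof.** Call the left side $\theta_\epsilon$. It tends to $\theta$. Applying the mean value theorem to $\sigma$ in equation 2.2 gives

$$H^{(\epsilon)}(\theta_\epsilon-\theta)=\epsilon\sum_\beta\mu_\beta\kappa(\langle\theta_\epsilon,\beta\rangle)s_\beta\beta,$$

where $H^{(\epsilon)}$ tends to the positive definite matrix $H_\theta$. For the last claim, $H_0=\kappa(0)\sigma'(0)I$. ∎

## 3 Geometrical Structure of Invariance

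**3.1 Balanced Designs.** We slice the design by lines parallel to one of its own patterns.

**Definition 3 (balanced design).** *A design is balanced if, for every $\alpha\in R$ and every line $\ell$ parallel to $\alpha$,*

$$\sum_{\beta\in R\cap\ell}\mu_\beta\langle\beta,\alpha\rangle=0. \tag{3.1}$$

In other words, the centers of mass of these lines lie on $\alpha^\perp$. It is enough that they lie on some hyperplane $v^\perp$. In that case, $\langle v,\theta\rangle=\sum\mu_\beta\langle v,\beta\rangle\langle\theta,\beta\rangle=0$ for every $\theta\perp\alpha$, so $v$ is parallel to $\alpha$. Balance can therefore be checked in the original coordinates. For ternary designs, equation 3.1 is the trigonometric $\vee$-condition of Feigin (2009) with positive multiplicities.

**Theorem 1.** *Fix any design, one admissible normalized U-Boost algorithm, and one rate $\eta\in(0,1/2)$. The following are equivalent:*

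*(a) All admissible normalized U-Boost algorithms agree.*

*(b) The given algorithm is immune at rate $\eta$.*

*(c) The given algorithm agrees with least squares.*

*(d) The design is balanced.*

The proof uses one lemma for each direction.

**Lemma 2.** *Let the design be balanced, and let $\tau$ be odd and nondecreasing with $\tau(z)>0$ for $z>0$. For any $\theta$, the vector $m=\sum_\beta\mu_\beta\tau(\langle\theta,\beta\rangle)\beta$ satisfies $\operatorname{sgn}\langle m,\alpha\rangle=\operatorname{sgn}\langle\theta,\alpha\rangle$ for all $\alpha\in R$.*

**Proof.** Write $\theta=\theta_0+s\alpha$ with $\theta_0\perp\alpha$. The function $\tau(\langle\theta_0,\beta\rangle)$ is constant on lines parallel to $\alpha$. Hence, by equation 3.1,

$$\langle m,\alpha\rangle=\sum_\beta\mu_\beta\big\{\tau(\langle\theta_0,\beta\rangle+s\langle\alpha,\beta\rangle)-\tau(\langle\theta_0,\beta\rangle)\big\}\langle\alpha,\beta\rangle .$$

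Each term is zero or has the sign of $s$. If $s\ne0$, the term $\beta=\alpha$ is nonzero. ∎

**Lemma 3.** *A design is balanced if, for some admissible link $\sigma$,*

$$\sum_\beta\mu_\beta\,\sigma(\langle\theta,\beta\rangle)\langle\beta,\alpha\rangle=0\qquad\text{for all }\alpha\in R,\ \theta\perp\alpha. \tag{3.2}$$

**Proof.** Fix $\alpha$, and let $Z$ be the projection of $R\cup\{0\}$ on $\alpha^\perp$. For $z\in Z$, let $B_z$ be the sum in equation 3.1 for the line through $z$. Then $B_{-z}=-B_z$, and so $B_0=0$. Choose $\theta\perp\alpha$ such that the numbers $\lambda_z=\langle\theta,z\rangle$ are distinct. Equation 3.2 for $e^s\theta$ reads

$$\sum_{\lambda_z>0}B_z\,\sigma(\lambda_ze^s)=0\qquad(s\in\mathbb R).$$

Now $s\mapsto\sigma(e^s)$ is a probability distribution function. Let $\chi$ be its characteristic function. Taking Fourier-Stieltjes transforms gives $\chi(t)\sum_{\lambda_z>0}B_z\lambda_z^{-it}=0$. Since $\chi$ is nonzero near $t=0$, the exponential sum vanishes on an interval. Its frequencies are distinct, so every $B_z$ is zero. ∎

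**Proof of Theorem 1.** In the normalized version, equation 2.2 says that $m(r)=\sum\mu_\beta\sigma(\langle\theta,\beta\rangle)\beta$. By lemma 2, condition (d) makes every such algorithm agree with least squares. Since $m(r)$ is linear in $r$, (a), (b), and (c) follow.

Each of (b) and (c) implies

$$\langle\theta_U(r),\alpha\rangle=0\ \Longrightarrow\ \langle m(r),\alpha\rangle=0. \tag{3.3}$$

For (c) this is immediate. Under (b), a tie for $r$ is a tie for every $(1-2\eta)^kr$, and we let $k\to\infty$ in lemma 1. Applying implication 3.3 to $r^\theta$ with $\theta\perp\alpha$ gives equation 3.2, and hence (d). This paragraph did not use that $\kappa$ is constant.

Finally, assume (a). Take an admissible link with $\sigma(z)=z$ near $0$. For small data, its normalized solution is $m(r)$. It agrees with LogitBoost, so for $\theta\perp\alpha$ and small $t$,

$$\sum_\beta\mu_\beta\tanh(t\langle\theta,\beta\rangle)\langle\beta,\alpha\rangle=0.$$

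By analyticity this holds for all real $t$, and lemma 3 gives (d). ∎

The failure on an unbalanced design is not confined to ties. By lemma 3, there are $\alpha$ and $\theta\perp\alpha$ with $\langle m(r^\theta),\alpha\rangle>0$. For small $\epsilon>0$, all data $r$ near $r^{\theta-\epsilon\alpha}$ have decision $-1$ at $\alpha$, while $(1-2\eta)^kr$ has decision $+1$ for large $k$. Ties form a null set: at a tie, the solution minimizes the loss on $\alpha^\perp$, a problem that does not involve $r_\alpha$, and equation 2.2 then determines $r_\alpha$. So for almost every such $r$, one of the successive rounds of mislabeling strictly reverses the decision. By continuity, this happens on an open set of data.

**3.2 Generalized Root Systems.** For set-valued classifiers, balance forces an algebraic structure. Dimitrov and Fioresi (2023) call a finite spanning subset $S$ of a Euclidean space a *generalized root system* if, for all $\alpha,\beta\in S$,

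$$\begin{aligned}
\langle\alpha,\beta\rangle>0&\ \Longrightarrow\ \beta-\alpha\in S,\\
\langle\alpha,\beta\rangle<0&\ \Longrightarrow\ \beta+\alpha\in S,\\
\langle\alpha,\beta\rangle=0&\ \Longrightarrow\ (\beta+\alpha\in S\iff\beta-\alpha\in S).
\end{aligned} \tag{3.4}$$

**Theorem 2.** *In a balanced ternary design, $R\cup\{0\}$ is a generalized root system.*

**Proof.** For each $\alpha\in R$, some ternary $\omega$ has $\langle\omega,\alpha\rangle=1$. Hence the only multiples of $\alpha$ in $R$ are $\pm\alpha$, and two distinct patterns on a line parallel to $\alpha$ differ by $\pm\alpha$ or $\pm2\alpha$.

We claim that such a line has no gap unless it passes through the origin. Suppose that $\gamma\pm\alpha\in R$ and $\gamma\notin R$, with $\gamma$ and $\alpha$ independent. On the plane $\Pi$ that they span, two ternary vectors give coordinates in which $R\cap\Pi\subset\{0,\pm1\}^2$. Three collinear points of this grid, on a line missing the origin, form a side of the square. By symmetry we may take $\alpha=(1,0)$ and $\gamma=(0,1)$, so

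$$R\cap\Pi=\pm\{(1,0),(1,1),(-1,1)\}.$$

Each of $(1,0)$ and $(-1,1)$ is now the only pattern on its line parallel to $(1,1)$. By equation 3.1, both are orthogonal to $(1,1)$. This is impossible because they span $\Pi$, and the claim follows.

Conditions 3.4 are clear when $\alpha$ and $\beta$ are dependent, so let them be independent. Suppose that $\langle\alpha,\beta\rangle>0$, or that $\langle\alpha,\beta\rangle=0$ and $\beta+\alpha\in R$. The sum 3.1 for the line through $\beta$ then has a positive term, so it also has a negative term. Thus $\beta-t\alpha\in R$ for some $t>0$, and the claim gives $\beta-\alpha\in R$. Replacing $\alpha$ by $-\alpha$ gives the other cases. ∎

**Corollary 1.** *If at least one of the set-valued classifiers never abstains, the design is balanced if and only if it is saturated.*

**Proof.** A linear function cannot be $\pm1$ at all three of $\alpha$, $\beta$, and $\alpha+\beta$. By theorem 2, nonparallel patterns of a balanced design are therefore orthogonal, so $|R|=2d$. Conversely, equation 2.1 makes the nonparallel patterns of a saturated design orthogonal, which gives equation 3.1. ∎

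Every nontrivial ternary solution thus depends on the abstentions that U-Boost allows.

**3.3 Classification.** Consider the three series

$$\begin{aligned}
A_n&=\{e_i-e_j: 1\le i\ne j\le n+1\} &&(n\ge1),\\
B_n&=\{\pm e_i\pm e_j: i<j\le n\}\cup\{\pm e_i:i\le n\} &&(n\ge2),\\
D_n^k&=\{\pm e_i\pm e_j: i<j\le n\}\cup\{\pm2e_i:i\le k\} &&(n\ge3,\ 0\le k\le n).
\end{aligned}$$

**Theorem 3.** *The pattern set of a balanced ternary design is a union of mutually orthogonal parts. Each part is linearly equivalent to a member of these series or to one of eleven exceptional sets, constructed in section 3.3.2, whose dimensions and numbers of pairs $\pm\beta$ are*

$$(3,10),\ (4,15),\ (4,17),\ (4,18),\ (4,21),\ (5,25),\ (5,30),\ (5,33),\ (6,36),\ (6,46),\ (7,63).$$

*Conversely, every such union is linearly equivalent to the pattern set of a balanced ternary design.*

Let $\Delta$ be the root system of a finite Weyl group, let $J\subset\Delta$, and let $L=J^\perp$. The orthogonal projection of $\Delta\cup\{0\}$ on $L$ is called a *quotient* of $\Delta$. We use the following result (Cuntz & Mühlherr, 2024, theorem 1.1):

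> Every irreducible generalized root system of rank at least 2 is mapped by a linear isomorphism onto a quotient of the root system of a finite Weyl group.

Here irreducible means that the nonzero vectors do not split into two nonempty orthogonal parts.

**Proof of Theorem 3.** An orthogonal union is balanced and ternary exactly when its parts are, so let $R$ be irreducible. For $d\le2$, the proof of theorem 2 leaves only $A_1$, $A_2$, and $B_2$. For $d\ge3$, theorem 2 and the quoted result show that $R\cup\{0\}$ is equivalent to a quotient. By equation 2.1, two parts that partition $R$ and span complementary subspaces are orthogonal. We may therefore take $\Delta$ irreducible.

Conversely, give each nonzero point of a quotient of an irreducible $\Delta$ the weight equal to its number of preimages. Since $\sum_{b\in\Delta}bb^\top$ is scalar, equation 2.1 holds after scaling. Let $\alpha\ne0$ be the projection of $a\in\Delta$. The set of roots that project into a given line parallel to $\alpha$ is invariant under the reflections in $J\cup\{a\}$. Its sum is therefore orthogonal to the span of $J\cup\{a\}$, which contains $\alpha$. This is equation 3.1, so every quotient can be balanced. (For $\vee$-systems this closure property is known; see Feigin & Veselov, 2007, and Alkadhem & Feigin, 2021.)

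It remains to decide which quotients are ternary. A vector $\omega\in L$ has the same inner product with a root as with its projection. So the nonzero ternary vectors are those $\omega\in L$ that take only the values $0,\pm1$ on $\Delta$, namely the *minuscule coweights* in $L$. We must find the subspaces $L$ that are spanned by minuscule coweights. These coweights are known (Bourbaki, 1968), and there are none for $E_8$, $F_4$, or $G_2$. We treat the other types in turn, regarding roots as linear forms to be restricted to $L$.

*3.3.1 Classical Types.* In type $A$, the subspace $L$ is defined by equalities of coordinates. The quotient is some $A_n$, and it is ternary.

In type $B$, the minuscule coweights are the $\pm e_i$. They span $L$ only if $L$ is a coordinate subspace, and then the quotient is $B_n$.

In types $C$ and $D$, they are the vectors $(\pm\frac12,\dots,\pm\frac12)$, together with the $\pm e_i$ in type $D$. If a coordinate vanishes on $L$, only the $\pm e_i$ are available, and a ternary quotient is again $B_n$. Otherwise the coordinates fall into $n$ blocks, with common values $t_1,\dots,t_n$ up to sign. The roots restrict to $\pm t_i\pm t_j$ and $\pm2t_i$. The form $2t_i$ occurs for all blocks in type $C$, and for the blocks of size at least two in type $D$. This gives exactly the sets $D_n^k$. They are ternary, because the vectors with $t_i=\pm\frac12$ span $L$.

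*3.3.2 Exceptional Types.* Realize $E_7$ on $\{x\in\mathbb R^8:\sum x_i=0\}$. Its roots and minuscule coweights are, respectively,

$$x_i-x_j,\quad \sum_{i\in S}x_i\ \ (|S|=4);\qquad\qquad \pm(e_i+e_j-\tfrac14\mathbf 1).$$

Realize $E_6$ on $\{(x,z)\in\mathbb R^6\times\mathbb R:\sum x_i=0\}$. Here they are

$$x_i-x_j,\quad\pm2z,\quad\sum_{i\in S}x_i\pm z\ \ (|S|=3);\qquad \pm(e_i+e_j-\tfrac13\mathbf 1,\,0),\quad\pm(e_i-\tfrac16\mathbf 1,\,\pm\tfrac12).$$

The roots vanishing on $L$ form a parabolic subsystem. In $E_6$, the possible types are those of the subdiagrams of the Dynkin diagram, and parabolic subsystems of equal type are conjugate (Orlik & Terao, 1992, appendix C). There are seven types with $\dim L\ge3$.

In $E_7$, we may assume that $L$ contains a minuscule coweight. All of these are conjugate, and the roots vanishing on one of them form an $E_6$. Hence such an $L$ is also determined, up to the Weyl group, by the type of a parabolic subsystem of $E_6$. There are twelve types with $\dim L\ge3$.

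Table 1 represents each type by a partition of the coordinates into blocks on which $x$ is constant, with $z=0$ imposed where shown. A coweight built from $e_i+e_j$ lies in $L$ exactly when $\{i,j\}$ is a union of blocks. One built from $e_i$ lies in $L$ exactly when $\{i\}$ is a block and $z$ is free. This gives the fifth column, and it shows that every representative contains a minuscule coweight.

The last column counts the nonzero restricted roots up to sign. For example, the blocks $3\,2\,1^3$ give 10 differences and 22 ways to distribute $S$ among the blocks, hence $10+11=21$ pairs.

Table 1: Quotients of $E_7$ and $E_6$.

| $\Delta$ | Block sizes | Type | $\dim L$ | Dimension spanned by minuscule coweights | Pairs, if ternary |
|---|---|---|---|---|---|
| $E_7$ | $1^8$ | $\emptyset$ | 7 | 7 | 63 |
| | $2\,1^6$ | $A_1$ | 6 | 6 | 46 |
| | $2^2 1^4$ | $2A_1$ | 5 | 5 | 33 |
| | $3\,1^5$ | $A_2$ | 5 | 5 | 30 |
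| | $2^3 1^2$ | $3A_1$ | 4 | 3 | |
| | $3\,2\,1^3$ | $A_2+A_1$ | 4 | 4 | 21 |
| | $4\,1^4$ | $A_3$ | 4 | 4 | 18 |
| | $3\,2^2 1$ | $A_2+2A_1$ | 3 | 2 | |
| | $3^2 1^2$ | $2A_2$ | 3 | 1 | |
| | $4\,2\,1^2$ | $A_3+A_1$ | 3 | 2 | |
| | $5\,1^3$ | $A_4$ | 3 | 3 | 10 |
| | $2^4$ | $D_4$ | 3 | 3 | 9 |
| $E_6$ | $1^6$ | $\emptyset$ | 6 | 6 | 36 |
| | $1^6$, $z=0$ | $A_1$ | 5 | 5 | 25 |
| | $2\,1^4$, $z=0$ | $2A_1$ | 4 | 4 | 17 |
| | $3\,1^3$ | $A_2$ | 4 | 4 | 15 |
| | $2^2 1^2$, $z=0$ | $3A_1$ | 3 | 2 | |
| | $3\,1^3$, $z=0$ | $A_2+A_1$ | 3 | 3 | 10 |
| | $4\,1^2$ | $A_3$ | 3 | 3 | 8 |

Fourteen rows are ternary, and three identifications reduce them to eleven new sets.

- The row with 9 pairs is $D_3^3$ in the coordinates $v_i+v_4$ $(i\le3)$, where $v_1,\dots,v_4$ are the block values.
- In the rows with 8 or 10 pairs, let $t_i$ be the $i$th singleton coordinate minus the value on the large block. The row with 8 pairs is $D_3^2$ in the coordinates $z$, $(t_1-t_2)/2$, $(t_1+t_2)/2$.
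- Both rows with 10 pairs consist of $\pm t_i$, $t_i-t_j$, and $(\pm t_1\pm t_2\pm t_3)/2$.

The eleven remaining sets have different sizes. None belongs to the three series, since all are among the sporadic entries in table 1 of Cuntz and Mühlherr (2024). This proves theorem 3. ∎

**3.4 Note on Multiclass Classification.** Let there be $K$ labels and a single input. This also covers classifiers that each act on one cell of a fixed partition of the inputs, since the cells then decouple. The classifiers are label sets $C_t$, and the label $y$ has the codeword $b_y=(I(y\in C_t))_t$. We assume that the codewords are distinct. They are vertices of their convex hull $P$, so no three are collinear. Choose coordinates on their affine hull with $\sum b_y=0$ and $\sum b_yb_y^\top=I$.

Let $u$ be an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. For a positive label distribution $p$, normalized U-Boost finds the $\theta$ satisfying

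$$q_y=u(\langle\theta,b_y\rangle-\phi),\qquad\sum_yq_y=1,\qquad\sum_yq_yb_y=m:=\sum_yp_yb_y .$$

Its decision is the set $\operatorname{argmax}_y\langle\theta,b_y\rangle$. Mislabeling replaces $p$ by $(1-\eta)p+\eta/K$, and hence $m$ by $(1-\eta)m$.

**Theorem 4.** *Fix $\eta\in(0,1)$. The following are equivalent:*

*(a) For every $p$, the decision is the same for all such $u$.*

*(b) For every $p$, the decision for $u=\exp$ is unchanged by mislabeling at rate $\eta$.*

*(c) The codewords form one orbit of a finite reflection group.*

*(d) The code is affinely equivalent to a Cartesian product of codes of three kinds: all binary words of a given length and weight, all binary words of a given length and even weight, and the sets $\{\pm e_1,\dots,\pm e_n\}$.*

**Proof.** Assume (c). Let $s$ be a reflection of the group, with normal $\alpha$, acting on labels through their codewords. Then

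$$\langle m,\alpha\rangle=\tfrac12\sum_y(q_y-q_{sy})\langle b_y,\alpha\rangle .$$

The difference $q_y-q_{sy}$ has the sign of $\langle\theta,\alpha\rangle\langle b_y,\alpha\rangle$. Since the codewords span the space, $\langle m,\alpha\rangle$ and $\langle\theta,\alpha\rangle$ have the same sign. A point maximizes $\langle\theta,\cdot\rangle$ on its orbit exactly when no mirror strictly separates it from $\theta$. The decision is therefore $\operatorname{argmax}_y\langle m,b_y\rangle$, which gives (a) and (b).

Assume (a) or (b). Let $[b_i,b_j]$ be an edge of $P$, and put $\alpha=b_i-b_j$. The vectors $\theta$ with decision $\{i,j\}$ form a nonempty open cone in $\alpha^\perp$. Take a small $\theta$ in this cone and $p_y\propto e^{\langle\theta,b_y\rangle}$. We claim that $\langle m,\alpha\rangle=0$. Under (a), compare with a function $u$ that is affine near $u^{-1}(1/K)$, whose solution is a positive multiple of $m$. Under (b), iterate the mislabeling and use that the exponential solution is $Km+o(|m|)$ as $m\to0$. Thus

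$$\sum_ye^{\langle\theta,b_y\rangle}\langle b_y,\alpha\rangle=0$$

on an open subset of $\alpha^\perp$. Distinct exponentials are linearly independent, so $\langle b_y,\alpha\rangle$ sums to zero on each line parallel to $\alpha$. Each line has at most two codewords. Hence the reflection in $\alpha^\perp$ preserves the code and exchanges $b_i$ and $b_j$. The edge graph of $P$ is connected, which gives (c).

The codes in (d) are orbits of reflection groups, so (d) implies (c). Conversely, an orbit is a product of orbits of irreducible groups, and a two-valued affine function can depend on only one factor. So each factor $W\lambda$ carries a linear function $\langle\omega,\cdot\rangle$ with exactly two values, which we take to differ by 1. For a unit root $a$ and $b\in W\lambda$,

$$\langle\omega,b-s_ab\rangle=2\langle\omega,a\rangle\langle b,a\rangle\in\{0,\pm1\}.$$

Multiply each root $a$ by $2\max_b|\langle b,a\rangle|$. This scaling is $W$-invariant and makes $\omega$ and its conjugates ternary. By irreducibility, for each root $a$ some conjugate has the value $\pm1$ on $a$. Evaluating it on $a'-s_aa'$ shows that $2\langle a,a'\rangle/|a|^2$ is an integer for every root $a'$. Hence $W$ is a Weyl group and $\omega$ is a minuscule coweight.

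The hypothesis is symmetric in $\omega$ and $\lambda$, so $W\lambda$ is also an orbit of minuscule coweights, for a suitable scaling of the roots. In $E_6$ and $E_7$, one minuscule coweight takes three and four values, respectively, on such an orbit. These types are therefore excluded. The minuscule orbits of the classical types are the codes in (d) and the cube, which is a product of them. ∎

## 4 Statistical Properties

**4.1 Bayes Optimality Under a Wrong Link.** We return to binary labels. The consistency theorem of Murata et al. (2004) needs the true distribution to lie in the U-model. On a balanced design, much less is required.

**Corollary 2.** *Let the design be balanced, and suppose that $r_\beta=\tau(\langle\theta^*,\beta\rangle)$ for some $\theta^*$ and some $\tau$ as in lemma 2. Then every admissible normalized U-Boost algorithm gives the Bayes rule.*

**Proof.** By theorem 1 and lemma 2, the decision at $\alpha$ is $\operatorname{sgn}\langle m(r),\alpha\rangle=\operatorname{sgn}\langle\theta^*,\alpha\rangle=\operatorname{sgn}r_\alpha$. ∎

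The choice $\tau=(1-2\eta)\operatorname{sgn}$ describes separable labels under random mislabeling. The failure found by Long and Servedio (2010) thus cannot occur for a normalized algorithm on a balanced design.

**4.2 AdaBoost and MadaBoost.** On a saturated design, every admissible algorithm decides $\operatorname{sgn}r_\alpha$. An empirical algorithm with constant $\kappa$ solves the same equation as a normalized one and is covered by theorem 1. The next theorem settles immunity in all other cases.

**Theorem 5.** *Consider a ternary design that is not saturated.*

*(a) An admissible algorithm with nonconstant $\kappa$ is not immune at any rate, and it does not agree with least squares.*

*(b) No two of AdaBoost, LogitBoost, and MadaBoost agree.*

**Proof.** (a) Suppose otherwise. As noted in the proof of theorem 1, implication 3.3 holds and the design is balanced. Since it is not saturated, there are independent $\alpha,\beta\in R$ with $\langle\alpha,\beta\rangle<0$. By theorem 2, $\gamma=\alpha+\beta\in R$.

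Given $t\in\mathbb R$, choose $\theta\perp\alpha$ with $\langle\theta,\beta\rangle=\langle\theta,\gamma\rangle=t$. Change $r^\theta$ at $\alpha,\beta,\gamma$ by the small amounts

$$\frac{\epsilon}{\mu_\alpha\kappa(0)},\qquad\frac{\epsilon}{\mu_\beta\kappa(t)},\qquad-\frac{\epsilon}{\mu_\gamma\kappa(t)},$$

and by the opposite amounts at their negatives. Because $\alpha+\beta-\gamma=0$, the same $\theta$ solves equation 2.2. Apply implication 3.3 before and after the change, and subtract:

$$0=\Big\langle\alpha,\ \frac{\alpha}{\kappa(0)}+\frac{\beta-\gamma}{\kappa(t)}\Big\rangle=|\alpha|^2\Big(\frac1{\kappa(0)}-\frac1{\kappa(t)}\Big).$$

So $\kappa$ is constant, a contradiction.

(b) Suppose that two of the algorithms agree. They have the same link, and by example 1 the ratio $\rho=\kappa_2/\kappa_1$ is strictly monotone in $|z|$. Fix $\alpha\in R$, and choose $\theta\perp\alpha$ such that $F_\beta=\langle\theta,\beta\rangle\ne0$ for all $\beta\ne\pm\alpha$.

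Let $c$ be any odd function with $\sum c_\beta\beta=0$. For the data $r^\theta_\beta+\epsilon c_\beta/\{\mu_\beta\kappa_1(F_\beta)\}$, the first algorithm returns $\theta$. The second therefore also has a tie at $\alpha$. Let $H_\theta$ be its matrix in lemma 1, and put $w=H_\theta^{-1}\alpha$. Equation 2.3 gives

$$\sum_\beta c_\beta\,\rho(F_\beta)\langle w,\beta\rangle=0 .$$

As $c$ is arbitrary, the odd function $\rho(F_\beta)\langle w,\beta\rangle$ is linear in $\beta$. Hence some $v$ satisfies $\langle v,\beta\rangle=\{\rho(F_\beta)-\rho(0)\}\langle w,\beta\rangle$ on $R$. Since $F_\alpha=0$,

$$0=\langle v,\alpha\rangle=\langle v,H_\theta w\rangle=\sum_\beta\mu_\beta(\kappa_2\sigma')(F_\beta)\{\rho(F_\beta)-\rho(0)\}\langle w,\beta\rangle^2 .$$

For $\beta\ne\pm\alpha$, the differences in braces are nonzero and have a common sign. So the nonzero vector $w$ is orthogonal to all these patterns, and $\alpha$ lies outside their span. This holds for every $\alpha$, so the design is saturated, a contradiction. ∎

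Murata et al. (2004) showed that MadaBoost has the smallest gross error sensitivity among the losses with the logistic link. Uniform mislabeling orders the methods differently. On every unsaturated balanced ternary design, it never changes a decision of LogitBoost, but for some data it changes a decision of MadaBoost.

**4.3 Illustrative Examples.** First take the constant classifier and two stumps, with four equally likely cells. Up to sign, the patterns are $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, and $(-1,-1,1)$, which sum to zero. By corollary 1, the design is unbalanced. LogitBoost solves $\tanh F_j=r_j-\lambda$ with $\sum F_j=0$. If $r_1=0$, the first decision is therefore opposite in sign to $G=2\sum_j\operatorname{artanh}r_j$. For $r=(0,\frac12,\frac12,-\frac9{10})$ we have $G=\log(9/19)<0$. After mislabeling at rate $1/4$ we have $G=\log(275/261)>0$, so the decision is reversed.

The series $A_n$ describes paired comparisons, where the $i$th classifier votes for item $i$ and abstains when that item is absent. Balance along $e_i-e_j$ says that $\mu_{ik}/\mu_{jk}$ does not depend on $k$. The balanced schedules are thus those with $\mu_{ij}=c_ic_j$. For them, every admissible normalized algorithm ranks the items by the scores $\sum_jc_jr_{ij}$, as in the classical round robin.

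The smallest exceptional design needs only three classifiers. Its patterns, up to sign, and its relative frequencies from $E_6$ are:

| Pattern | $e_i$ | $e_i+e_j$ | $e_i-e_j$ | $(1,1,1)$ |
|---|---|---|---|---|
| Frequency of each | 6 | 3 | 1 | 2 |

Along $e_1$, $e_1+e_2$, $e_1-e_2$, and $(1,1,1)$, the centers of mass lie, respectively, on

$$5x_1=x_2+x_3,\qquad 2x_1+2x_2=x_3,\qquad x_1=x_2,\qquad x_1+x_2+x_3=0 .$$

This confirms balance directly. Here three coefficients are fitted to ten arbitrary label probabilities. Yet all admissible normalized algorithms make the same ten decisions, with or without mislabeling.

## 5 Conclusion

We determined when the decisions of binary normalized U-Boost are independent of $U$. The property is equivalent to immunity against mislabeling and to the finite condition 3.1. For set-valued classifiers, its possible pattern sets are those of theorem 3. AdaBoost and MadaBoost are immune only on saturated designs.

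Three questions remain open. We have listed the ternary pattern sets, but not the balanced designs of real-valued classifiers. We do not know whether agreement of two arbitrary normalized algorithms, with links that are not rescalings of each other, forces a ternary design to be balanced. Finally, theorem 4 does not cover multiclass classifiers that couple several inputs.

## References

Alkadhem, M., & Feigin, M. (2021). Trigonometric ∨-systems and solutions of WDVV equations. *Journal of Physics A, 54*, 024002.

Blondel, M., Martins, A. F. T., & Niculae, V. (2020). Learning with Fenchel-Young losses. *Journal of Machine Learning Research, 21*(35), 1–69.

Bourbaki, N. (1968). *Groupes et algèbres de Lie, chapitres 4–6*. Paris: Hermann.

Brossier, J.-M., & Lafitte, O. (2026). *Analytical study of the optimal combination of binary classifiers based on classifiers-induced partitioning of the training set*. arXiv:2607.14889.

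Cuntz, M., & Mühlherr, B. (2024). *A classification of generalized root systems*. arXiv:2404.00278.

Dimitrov, I., & Fioresi, R. (2023). *Generalized root systems*. arXiv:2308.06852.

Eaton, M. L., & Perlman, M. D. (1977). Reflection groups, generalized Schur functions, and the geometry of majorization. *Annals of Probability, 5*, 829–860.

Feigin, M. V. (2009). Trigonometric solutions of WDVV equations and generalized Calogero-Moser-Sutherland systems. *SIGMA, 5*, 088.

Feigin, M. V., & Veselov, A. P. (2007). Logarithmic Frobenius structures and Coxeter discriminants. *Advances in Mathematics, 212*, 143–162.

Ford, L. R., Jr. (1957). Solution of a ranking problem from binary comparisons. *American Mathematical Monthly, 64*(8), 28–33.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

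Friedman, J. H., Hastie, T., & Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *Annals of Statistics, 28*, 337–407.

Li, K.-C., & Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics, 17*, 1009–1052.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning, 78*, 287–304.

Mansour, Y., Nock, R., & Williamson, R. C. (2022). *What killed the convex booster?* arXiv:2205.09628.

Manwani, N., & Sastry, P. S. (2013). Noise tolerance under risk minimization. *IEEE Transactions on Cybernetics, 43*, 1146–1151.

Murata, N., Takenouchi, T., Kanamori, T., & Eguchi, S. (2004). Information geometry of U-Boost and Bregman divergence. *Neural Computation, 16*, 1437–1481.

Orlik, P., & Terao, H. (1992). *Arrangements of hyperplanes*. Berlin: Springer-Verlag.

Owen, A. B., & Roediger, P. A. (2014). *The sign of the logistic regression coefficient*. arXiv:1402.0845.

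Veselov, A. P. (1999). Deformations of the root systems and new solutions to generalised WDVV equations. *Physics Letters A, 261*, 297–302.
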